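\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amsfonts,latexsym}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\journal{ }

\begin{document}
\begin{frontmatter}

\title{Complexity of the optimization of a plate with holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the placement of holes, of any number and size, in a uniformly loaded simply supported plate (Navier conditions), so that its deflection matches a given spline on a given union of grid squares. We prove that it is NP-hard to decide whether the infimum of the tracking cost is zero. The same holds for the fictitious domain approximation, if the penalization parameter is at most the square of the mesh size. In contrast, the relaxed problem for a membrane is convex in the state. We also construct penalized problems of size polynomial in $m$ with at least $2^m-1$ non global local minimizers, and show that the attainability of a periodic target by an infinite penalized plate is undecidable.
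\end{abstract}

\end{frontmatter}

\section{Introduction}

Optimal design problems with Dirichlet conditions on an unknown family of holes are often treated by replacing the holes with a nonnegative potential. This idea underlies both the relaxation theory, Buttazzo, Dal Maso \cite{BDM}, and the fixed domain algorithms, Neittaanm\"aki, Pennanen, Tiba \cite{NPT}. For a recent account of control by potentials, see Buttazzo, Casado-D\'iaz, Maestre \cite{BCM}. Tiba, Murea \cite{TM} carried the fixed domain method over to simply supported plates and proposed a gradient algorithm. In their experiments the computed plate may depend on the initial guess, which they attribute to the lack of convexity.

Lack of convexity in the design variable need not be a real obstacle. For a membrane under a nonnegative load, the relaxed states form a convex set, Chipot, Dal Maso \cite{CDM}, so tracking a target is a convex problem. The hardness results that we know in optimal design and nearby subjects concern finitely many design parameters: trusses with discrete member sizes, Yates, Templeman, Boffey \cite{YTB}, or linear systems with interval coefficients, Rohn, Kreinovich \cite{RK}. Convex restrictions and relaxations of discretized design problems are studied by Angeris, Vu\v{c}kovi\'c, Boyd \cite{AVB} and Gertler, Kuang, Christie, Miller \cite{GKCM}. These works do not decide whether an efficient global method exists for plates.

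We show that none exists, unless P${}={}$NP. The load is $1$, the design region is a disc, and the input consists of an observation set and a target, both given on a grid of mesh $1/n$. It is NP-hard to distinguish whether the infimum of the tracking cost of \cite{TM} is zero or at least $n^{-10}$ (Proposition \ref{main}). This holds for plates with holes, the deflection being extended by zero, and for the penalized problem with any $\epsilon\le n^{-2}$. If holes are forbidden in the observation set, it remains NP-hard to approximate the infimum within any constant factor. These are worst case statements about the continuous problem. They say nothing about a particular fixed target, and the constants in the construction are very large.

Our main tool is the quotient of the bending moment by the deflection. It solves a diffusion equation whose conductivity is the square of the deflection. This is the classical ground state substitution, used in inverse problems by Bal, Uhlmann \cite{BU}. We prescribe the deflection of an array of tangent circular plates, except near some contact points. There the design acts as a variable resistor: it can change the size of a flux, but not its direction. The role of such sign conditions in finite dimensional design is emphasized in \cite{AVB}. The combinatorial ingredients are due to Lichtenstein \cite{L} and Berger \cite{B}. Tilings were used to prove undecidability in a physical model by Cubitt, Perez-Garcia, Wolf \cite{CPW}.

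The paper is organized as follows. In Section 2 we describe the model and recover the potential from the deflection. Section 3 contains the estimates for coupled circular plates. The complexity bounds are proved in Section 4. The last section gives two examples, one with many local minimizers and one with periodic data.

\section{The model and its inversion}

Let $D_R=B(0,R)\subset\mathbb{R}^2$ and $D=D_1$. For an open set $\Omega\subset D$, we solve
\begin{equation}\label{plate}
-\Delta z=1,\qquad -\Delta y=z\quad\hbox{in }\Omega,\qquad y,z\in H^1_0(\Omega),
\end{equation}
and extend $y,z$ by zero. For smooth $\Omega$, this is the problem $\Delta\Delta y=1$, with $y=\Delta y=0$ on $\partial\Omega$. For other sets we take (\ref{plate}) as the definition; at reentrant corners it may differ from the formulation in $H^2\cap H^1_0$, see \cite{NS}. The penalized system is
\begin{equation}\label{pen}
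-\Delta z+Vz=1,\qquad -\Delta y+Vy=z\quad\hbox{in }D,\qquad y,z\in H^1_0(D),
\end{equation}
with a bounded potential $V\ge0$. In both cases the cost is
\begin{equation}\label{cost}
j=\frac12\int_E(y-y_d)^2\,dx ,
\end{equation}
denoted by $j(\Omega)$ or $j(V)$. The \emph{penalized problem} is the minimization of $j$ on $\mathcal{V}_\epsilon=\{0\le V\le1/\epsilon\}$.

In \cite{TM}, one has $V=(1-H^\epsilon(g))/\epsilon$, where $g\in C(\overline D)$ and $H^\epsilon$ is an increasing bijection from $\mathbb{R}$ onto $]0,1[$ with $H^\epsilon(0)=1/2$. Every $V\in C(\overline D)$ with $0<V<1/(2\epsilon)$ has this form, with $g>0$.

We call $D$ minus finitely many disjoint closed discs a \emph{perforated disc}. We use the following homogenization result, Cioranescu, Murat \cite{CM}, Dal Maso, Malusa \cite{DMM}. If $V\ge0$ is bounded and vanishes outside an open set $O\subset D$, there are perforated discs $\Omega_k$, with holes contained in $O$, whose Dirichlet solution operators converge strongly in $L^2(D)$ to $(-\Delta+V)^{-1}$. Their squares converge as well, so
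\begin{equation}\label{hom}
j(\Omega_k)\to j(V).
\end{equation}

\begin{remark}\rm
For the membrane, only the first equation in (\ref{pen}) is kept. Its solutions for $V\in\mathcal{V}_\epsilon$ form the convex set $\{z\in H^1_0(D);\ 0\le1+\Delta z\le z/\epsilon\}$. Along a segment in this set, $V=(1+\Delta z)/z$ is weakly* continuous. Hence every weak* local minimizer of a tracking cost is global.
\end{remark}

We shall also replace $D$ by $D_R$, and consider (\ref{pen}) in $\mathbb{R}^2$. In the latter case we assume $\inf V>0$ and take the unique bounded solution. All these pairs $(y,z)$ are called \emph{states}. We write
$$
W=y\nabla z-z\nabla y,\qquad \chi=z/y\quad(\chi=0\hbox{ where }y=0).
$$

\begin{proposition}\label{state}
Every state satisfies $y,z\ge0$, $z^2\le2y$ and, as distributions in the whole design region, $\Delta z\ge-1$, $\Delta y\ge-z$ and
\begin{equation}\label{div}
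\dv W=z^2-y .
\end{equation}
\end{proposition}

\textbf{Proof.} By the maximum principle, $y,z$ are bounded and nonnegative. We have $(-\Delta+V)z^2\le2z$, with $V=0$ in $\Omega$ in the case (\ref{plate}). Hence $z^2\le2y$. The inequalities for the Laplacians are clear for (\ref{pen}). For (\ref{plate}), test with $\varphi\min(kz,1)$ and $\varphi\min(ky,1)$, where $\varphi\ge0$, and let $k\to\infty$. To get (\ref{div}), test the first equation with $\varphi y$, the second with $\varphi z$, and subtract.\quad$\Box$

\medskip

We say that $y,z\in H^1_{loc}$ form a \emph{$K$-pair} in an open set if they satisfy (\ref{div}) and
\begin{equation}\label{pair}
0\le y,z\le K,\qquad z^2\le Ky,\qquad \Delta y\ge-K,\qquad\Delta z\ge-K .
\end{equation}
By the Caccioppoli inequality, any sequence of $K$-pairs has a subsequence converging weakly in $H^1_{loc}$ and strongly in $L^2_{loc}$. Then $W$ converges weakly in $L^2_{loc}$, and the limit is a $K$-pair.

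A \emph{profile} on a disc $B$ is a function $y\in C^{2,1}(\overline B)$ that is positive in $B$, zero on $\partial B$ and harmonic near $\partial B$. It is comparable to the distance to $\partial B$, and $A=\Delta y/y$ is Lipschitz.

\begin{proposition}\label{inv}
For any profile $y$ there is a unique nonnegative $z\in C^{1,1/2}(\overline B)\cap C^2(B)$ such that
\begin{equation}\label{log}
\Delta z=Az+z^2/y-1\hbox{ in }B,\qquad z=0\hbox{ on }\partial B .
\end{equation}
We have $\chi\in C^{1/2}(\overline B)$, and the equations (\ref{pen}) hold in $B$ with $V=\chi+A$, which may change sign. If $y\le M$ and $A\ge-\alpha$, with $\alpha\ge0$, then
\begin{equation}\label{bounds}
\chi\ge M^{-1/2},\qquad z^2\le(2+\alpha^2M/4)\,y .
\end{equation}
\end{proposition}

\textbf{Proof.} The functional
$$
\int_B\Big(\frac12|\nabla z|^2+\frac12Az^2+\frac{|z|^3}{3y}-z\Big)dx
$$
is finite on $H^1_0(B)$, by the Hardy and Sobolev inequalities, and it is coercive. It has a nonnegative minimizer, which solves (\ref{log}). Since $z^2/y\in L^p$ for all $p<2$, we get $z\in C^{1/2}(\overline B)$. Then $z^2/y$ is bounded, and the stated regularity follows from \cite{GT}. The equations (\ref{pen}) are checked by substitution.

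In terms of $\chi$, equation (\ref{log}) reads
\begin{equation}\label{chi}
-\dv(y^2\nabla\chi)+y^2\chi^2=y .
\end{equation}
Let $\chi_1$ be a subsolution and $\chi_2$ a supersolution, both nonnegative, with $\chi_i$ and $y\nabla\chi_i$ bounded. Testing with $(\chi_1-\chi_2)^+$ produces no boundary term and gives $\chi_1\le\chi_2$. This comparison principle yields uniqueness. It also gives the first bound, since $M^{-1/2}$ is a subsolution.

The function $F=z^2/y$ vanishes on $\partial B$. At its maximum point, $\nabla y/y=2\nabla z/z$ and
$$
0\ge\Delta\log F\ge 2\Delta z/z-A=A+2\chi-2/z .
$$
Thus $F\le1+\alpha z/2\le1+\frac\alpha2\sqrt{MF}$ there, which gives the second bound.\quad$\Box$

\medskip

Consider now radial profiles $Y$ on the unit disc that are harmonic for $|x|\ge1/2$. We denote by $Z$, $X$, $U$ the corresponding functions $z$, $\chi$, $V$. The value $\theta$ of $X$ on the boundary is called the \emph{level} of $Y$. Note that $U=X>0$ for $|x|\ge1/2$.

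\begin{proposition}\label{prof}
There are such profiles $Y_-$, $Y_+$ with $\min U_\pm=0$ and levels $\theta_-<\theta_+$. For every $\delta\in[0,1]$ there is a profile $Y_\circ=\lambda Y_-$, $\lambda<1$, of level $\theta_++\delta$. Both $\lambda$ and $\min U_\circ$ have positive lower bounds independent of $\delta$.
\end{proposition}

\textbf{Proof.} Fix $Y$. The quotient $X^\lambda$ associated to $\lambda Y$ solves $-\dv(Y^2\nabla X)+Y^2X^2=Y/\lambda$, and $A$ does not depend on $\lambda$. For $\lambda'<\lambda$, comparison gives
$$
X^\lambda+k\le X^{\lambda'}\le(\lambda/\lambda')X^\lambda
$$
with some small $k>0$. So the level and $\min(X^\lambda+A)$ are continuous and strictly decreasing in $\lambda$. By (\ref{bounds}), both tend to $+\infty$ as $\lambda\to0$.

As long as $X^\lambda+A\ge0$, the maximum principle gives $-\lambda\Delta Y\le Z\le1/4$. Therefore $\min(X^\lambda+A)=0$ for some $\lambda$, and by (\ref{bounds}) the level is then at least $(4\max(-\Delta Y)/\max Y)^{1/2}$. Any $Y$ gives in this way a profile $Y_-$. We obtain $Y_+$ from another $Y$ for which this ratio is large enough. The assertions about $Y_\circ$ follow from the continuity and the strict monotonicity.\quad$\Box$

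\section{Coupled circular plates and their fluxes}

A \emph{layout} is a subgraph of the square lattice $2\mathbb{Z}^2$ whose vertices are labelled $\circ$ (variables), $+$ or $-$ (clauses), each edge joining a variable to a clause. An \emph{assignment} $\sigma$ gives a truth value to each variable. A clause $+$ is satisfied by any adjacent true variable, and a clause $-$ by any adjacent false variable. The layout is satisfied if all its clauses are.

The \emph{cell} of a vertex $v$ is $B_v=B(v,1)$. The midpoints $p$ of the edges are called \emph{doors}. Let $\rho>0$ be a small rational number and put
$$
\tau=\rho^{32},\qquad\delta=\rho^3 .
$$
The doors of a clause $-$ are \emph{wide} and have radius $s=s_p=\rho$. Those of a clause $+$ are \emph{narrow} and have radius $s=s_p=\tau$. We set $\eta_v=s^{17/8}$ for a clause and $\eta_v=0$ for a variable. Let $Y_v$ be the profile from Proposition \ref{prof} with the label of $v$, centred at $v$. The ideal target is
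\begin{equation}\label{target}
y_*=\frac{Y_v}{1-\eta_v}\hbox{ in }B_v,\qquad y_*=0\hbox{ outside the cells}.
\end{equation}
It does not depend on the edges. In this section, the positive constants $c$, $C$ and those in $O(\cdot)$ are independent of $\rho$ and of the layout.

The construction works as follows. The target in a clause cell is slightly too large, and can be reached only if a flux enters through a door. Fluxes go from higher to lower values of $\chi$. A variable that supplies a clause $-$ falls below the level $\theta_+$, and can no longer supply a clause $+$.

Near a door we use coordinates in which $p=0$, the variable is at $(-1,0)$ and the clause is at $(1,0)$. Each $Y_v$ is a multiple of $-\log|x-v|$ for $1/2\le|x-v|\le1$. Hence $y_*\ge\mu(|x_1|-|x|^2/2)$ for $|x|\le1/2$, with a fixed $\mu>0$. Consider the harmonic function
$$
h=\frac{\mu}{4s}\Big(\frac{s^2}{16}+x_1^2-x_2^2\Big).
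$$
If $s/2\le|x|\le s$ and $h(x)>0$, then $|x_1|\ge\frac35|x|$ and $h\le\frac5{16}\mu|x|\le y_*$. To \emph{open} the door means to replace $y_*$ by $\max(y_*,h)$ in $B(p,s)$. This changes $y_*$ only in $B(p,s/2)$. The new function satisfies
\begin{equation}\label{tie}
y\ge c(s+|x_1|)\quad\hbox{if }|x_1|\le1/4,\quad|x_2|\le(s+|x_1|)/20 ,
\end{equation}
as one sees by using $h$ for $|x_1|\le s/2$ and $y_*$ otherwise.

Given $\sigma$, we define $y^\sigma$ by opening exactly the doors at which the variable satisfies the clause. The functions $y_*$ and $y^\sigma$ are Lipschitz, and subharmonic outside the discs $\overline B(v,1/2)$. Both satisfy
\begin{equation}\label{unif}
0\le y\le M_0,\qquad\Delta y\ge-\alpha_0y ,
\end{equation}
with $M_0,\alpha_0$ independent of $\rho$. We fix $K$, depending only on $M_0$ and $\alpha_0$, so that the following are $K$-pairs:

\begin{itemize}
\item[(a)] the pairs from Proposition \ref{inv} with $y\le M_0+1$ and $A\ge-\alpha_0-1$;
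\item[(b)] the restrictions to $B(v,7)$ of states defined in $B(v,8)$, if the $L^2$ norm of $y-y_*$ on $B(v,8)\setminus\bigcup B(p,s_p)$ is at most $1$.
\end{itemize}
For (a), this is possible by (\ref{log}), (\ref{bounds}). For (b), Proposition \ref{state} gives $\Delta y\ge-1-y$. The local bound for subsolutions controls $y$ at distance at least $1/4$ from the doors. The maximum principle for $\Delta+1$ then controls it in the discs $B(p,1/4)$, and Proposition \ref{state} gives the rest of (\ref{pair}).

For any pair, the \emph{flux} from the variable to the clause is
\begin{equation}\label{flux}
J_p=\int_{\{x_1>0\}}\big(W\cdot\nabla\varphi+(z^2-y)\varphi\big)\,dx ,
\end{equation}
where $\varphi\in C_0^\infty(B(0,1))$ is a fixed radial function equal to $1$ on $B(0,1/2)$. It is continuous under the convergence of pairs described after (\ref{pair}).

In the rest of the section, $v_0$ is a vertex and we assume that
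\begin{equation}\label{H}
(y,z)\hbox{ is a $K$-pair in }B(v_0,7),\qquad y=y_*\hbox{ outside }\textstyle\bigcup B(p,s_p).
\end{equation}
We consider only cells with $|v-v_0|\le4$, and their doors.

\begin{proposition}\label{door}
At a door of radius $s$, we have $y+z\le C(s+|x|)$ in $B(0,1)$, and $|J_p|\le Cs^2$. In (\ref{flux}) one may use any $\varphi\in C_0^\infty(B(0,1))$ equal to $1$ on $B(0,2s)$. The same integral over $\{x_1<0\}$ equals $-J_p$.
\end{proposition}

\textbf{Proof.} Since $z^2\le Ky$, both functions vanish near the slits $\{x_1=0,\ 2s\le|x_2|\le1\}$. The function $H=\mathrm{Re}\sqrt{(x_1+ix_2)^2+4s^2}$ is harmonic in the unit disc minus these slits, and $|x_1|\le H\le|x|+2s$. So $2K(3H+x_2^2-2x_1^2)$ has Laplacian $-4K$ there and is at least $2K|x|^2$. By the maximum principle it dominates $y+z$. This is the first estimate.

The difference of two choices of $\varphi$ vanishes on $B(0,2s)$, and the pair vanishes near the slits. Its restriction to $\{x_1>0\}$ may therefore be used as a test function in (\ref{div}). This proves the independence of $\varphi$. The last assertion is (\ref{div}) tested with $\varphi$.

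The Caccioppoli inequality gives $\int_{B(0,3s)}(|\nabla y|^2+|\nabla z|^2)\le Cs^2$, hence $\int_{B(0,3s)}|W|\le Cs^3$. Taking $\varphi$ supported in $B(0,3s)$, with $|\nabla\varphi|\le C/s$, we get $|J_p|\le Cs^2$.\quad$\Box$

\medskip

The flux \emph{entering} a cell is $I_p=J_p$ for a clause and $I_p=-J_p$ for a variable.

\begin{proposition}\label{cell}
Let $X$ be the quotient associated to $Y_v$. At the points $x\in B_v$ with $|x-p|\ge6s_p$ for all doors $p$ of $v$, we have
\begin{equation}\label{resp}
\chi=X-\eta_vw+\sum_pT_p,\qquad c\le w\le C,\qquad|T_p(x)|\le\frac{Cs_p^2}{|x-p|^2}.
\end{equation}
If moreover $|x-p|\ge1/4$, then
\begin{equation}\label{far}
T_p(x)=\Gamma_p(x)I_p+O(s_p^{5/2}),\qquad c\le\Gamma_p(x)\le C .
\end{equation}
\end{proposition}

\textbf{Proof.} We drop the index $v$ and denote by $d$ the distance to $\partial B$. Away from the discs $\overline B(p,s_p)$, equation (\ref{div}) reduces in $B$ to (\ref{log}). So $|\Delta z|\le C$ there, and $z$ has zero trace on the corresponding arcs of $\partial B$. We apply the interior and boundary gradient estimates on discs of radius comparable to the distance to the nearest door. By Proposition \ref{door}, they give
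$$
|\nabla z|\le C,\qquad z\le Cd,\qquad\chi\le C\qquad\hbox{in }B'=B\setminus\textstyle\bigcup B(p,2s_p).
$$
Put $\zeta=(1-\eta)z-Z=Y(\chi-X)$. Subtracting the equations of $(1-\eta)z$ and $Z$, we find
$$
-\Delta\zeta+q\zeta=-\eta\hbox{ in }B',\qquad q=U+\chi\in[0,C].
$$
Extend $q$ by zero to $B$. Take standard cutoffs $\varphi_p$, equal to $1$ on $B(p,2s_p)$ and supported in $B(p,3s_p)$, and let $\varphi=\sum\varphi_p$. Then $(1-\varphi)\zeta\in H^1_0(B)$ and
\begin{equation}\label{cut}
(-\Delta+q)\big((1-\varphi)\zeta\big)=-\eta(1-\varphi)+\sum_pF_p,\qquad F_p=2\nabla\varphi_p\cdot\nabla\zeta+\zeta\Delta\varphi_p .
\end{equation}
Here $|F_p|\le C/s_p$, so $\int_BY|F_p|\le Cs_p^2$. Integration by parts gives
\begin{align}
\int_BYF_p&=\int_B\nabla\varphi_p\cdot(Y\nabla\zeta-\zeta\nabla Y)\nonumber\\
&=(1-\eta)^2\int_B\nabla\varphi_p\cdot W+\int_B\varphi_p(Z^2-Y)=(1-\eta)^2I_p+O(s_p^3).\label{mom}
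\end{align}

Let $G$ be the Dirichlet Green function of $-\Delta+q$ in $B$. It is at most the Green function of the Laplacian,
$$
G_0(x,x')=\frac1{4\pi}\log\Big(1+\frac{(1-|x-v|^2)(1-|x'-v|^2)}{|x-x'|^2}\Big).
$$
It is at least the Green function of $-\Delta+C$, which is comparable to $G_0$ by \cite{HS}. Consequently
$$
c\le\Gamma(x,x'):=\frac{G(x,x')}{Y(x)Y(x')}\le\frac{C}{|x-x'|^2}.
$$
Now (\ref{cut}) gives (\ref{resp}), with
$$
T_p(x)=\int_B\Gamma(x,\cdot)YF_p,\qquad w(x)=\int_B\Gamma(x,\cdot)Y(1-\varphi).
$$
The upper bound for $w$ follows from $\int_BG_0(x,\cdot)\le d(x)/2$.

If $|x-p|\ge1/4$, the function $G(x,\cdot)$ solves the homogeneous equation in $B\cap B(p,1/8)$, vanishes on $\partial B$ and is bounded by $Cd(x)$. Its $C^{1,1/2}$ norm in $B\cap B(p,1/16)$ is thus at most $Cd(x)$. Hence $\Gamma(x,\cdot)=\Gamma(x,p)+O(s_p^{1/2})$ on the support of $F_p$. Together with (\ref{mom}), this proves (\ref{far}) with $\Gamma_p=(1-\eta)^2\Gamma(\cdot,p)$.\quad$\Box$

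\medskip

For a door of radius $s$, let $r=s^{3/4}$ and $S_p=\{r\le|x-p|\le3r\}$.

\begin{proposition}\label{ohm}
Let $0<a<b$. Assume that on $S_p$ we have $\chi\le a$ in one of the two cells and $\chi\ge b$ in the other. Then the flux $I$ entering the first cell satisfies $I\ge-Cs^{9/4}$. If (\ref{tie}) holds, then
$$
I\ge c(b-a)s^2-Cs^{9/4}.
$$
The constants do not depend on $a,b$.
\end{proposition}

\textbf{Proof.} Let $\beta$ be $0$ on $[0,a]$, $1$ on $[b,\infty[$ and affine in between. Let $0\le\varphi\le1$ be a cutoff equal to $1$ on $B(0,2r)$ and supported in $B(0,3r)$. We test (\ref{div}) with $\varphi\beta(\chi_\kappa)$, where $\chi_\kappa=z/(y+\kappa)$ and $\kappa>0$:
$$
\int\varphi\beta'(\chi_\kappa)\frac{|W|^2+\kappa W\cdot\nabla z}{(y+\kappa)^2}+\int\beta(\chi_\kappa)W\cdot\nabla\varphi=\int\varphi\beta(\chi_\kappa)(y-z^2).
$$
Where $\beta'(\chi_\kappa)\ne0$, we have $|W|\le(y+\kappa)(|\nabla z|+b|\nabla y|)$. Moreover, $W=0$ where $y=0$. So the term with $\kappa W\cdot\nabla z$ tends to zero with $\kappa$, by dominated convergence. Fatou's lemma and Proposition \ref{door} give
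$$
\mathcal{D}+\int\beta(\chi)W\cdot\nabla\varphi\le Cr^3,\qquad\mathcal{D}=\frac1{b-a}\int_{\{a<\chi<b\}}\varphi\frac{|W|^2}{y^2}.
$$
On the support of $\nabla\varphi$, the function $\beta(\chi)$ is $0$ in the first cell and $1$ in the second, while $W=0$ outside the cells. The integral of $\beta(\chi)W\cdot\nabla\varphi$ is therefore $-I+O(r^3)$. Thus $I\ge\mathcal{D}-Cs^{9/4}$, which proves the first claim.

Assume (\ref{tie}). In that region $\chi\in H^1$, and $W=y^2\nabla\chi$. For $|\xi|\le1/20$, consider the curve $x_2=\xi(s+|x_1|)$, $|x_1|\le3r/2$. It lies in $B(0,2r)$ and, for almost every $\xi$, the function $\beta(\chi)$ passes from $0$ to $1$ along it. Since $\int_{\mathbb{R}}(s+|x_1|)^{-3}dx_1=s^{-2}$, the Cauchy--Schwarz inequality gives
$$
\int|\nabla\beta(\chi)|^2(s+|x_1|)^3\,dx_1\ge cs^2
$$
on the curve. We integrate in $\xi$, with $dx=(s+|x_1|)\,dx_1d\xi$, and obtain $\mathcal{D}\ge c(b-a)s^2$.\quad$\Box$

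\medskip

Given a threshold $\ell>0$, we say that $\sigma$ is \emph{compatible} with a pair at the variable $v$ in either of two cases:
\begin{itemize}
\item $v$ is true and $J_p\le\ell$ at all its wide doors;
\item $v$ is false and $J_p\ge\ell$ at one of its wide doors.
\end{itemize}
At least one truth value is always compatible.

\begin{proposition}\label{logic}
One can fix $\rho$ and $\ell$, independently of the layout, so that (\ref{H}) implies the following.

(i) If $v_0$ is a clause, $\Delta y\ge-z$, and $\sigma$ is compatible at the variables adjacent to $v_0$, then $\sigma$ satisfies $v_0$.

(ii) If $\sigma$ satisfies the layout and $y=y^\sigma$, then $z+\Delta y>0$ on $\overline B(v_0,2/3)$.
\end{proposition}

\textbf{Proof.} Throughout, $\rho$ is sufficiently small. The functions $X$ are uniformly bounded in $C^{1/2}$. At a wide door $p$, (\ref{resp}) shows that on $S_p$ the quotient $\chi$ differs from the level of the cell by $O(\rho^{3/8})$. The two levels are $\theta_++\delta$ and $\theta_-$. Proposition \ref{ohm}, with fixed $\theta_-<a<b<\theta_+$, gives
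\begin{equation}\label{wide}
J_p\ge-C\rho^{9/4},\qquad\hbox{and }J_p\ge c\rho^2\hbox{ if the door is open}.
\end{equation}
At a narrow door $p$, we have $\tau^{3/8}=\rho^{12}$. So (\ref{resp}) gives, on $S_p$,
\begin{equation}\label{narrow}
\chi=\theta_++O(\rho^{12})\hbox{ in the clause},\qquad\chi=\theta_++\rho^3+\sum_{p'\ \rm wide}T_{p'}+O(\rho^{12})\hbox{ in the variable}.
\end{equation}
Finally, if $v_0$ is a clause with doors of radius $s$, then on $\overline B(v_0,2/3)$
\begin{equation}\label{core}
\frac{z+\Delta y}{y}=U-s^{17/8}w+\sum_p\Gamma_pJ_p+O(s^{5/2}).
\end{equation}

(i) Evaluate (\ref{core}) at a zero of $U$. The left side is nonnegative, so some door of $v_0$ has
\begin{equation}\label{need}
J_p\ge2c_1s^{17/8},
\end{equation}
with a fixed $c_1>0$. We choose $\ell=c_1\rho^{17/8}$. If $v_0$ is a clause $-$, the variable at this door must be false, and $v_0$ is satisfied.

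Let $v_0$ be a clause $+$, and suppose that the variable at this door is false. One of its wide doors then carries a flux at least $\ell$. By (\ref{far}) and (\ref{wide}), the sum in (\ref{narrow}) is at most $-c\rho^{17/8}+C\rho^{9/4}$. So on $S_p$ we have $\chi\le\theta_+-2\rho^3$ in the variable and $\chi\ge\theta_+-\rho^3$ in the clause. Proposition \ref{ohm} gives $J_p\le C\tau^{9/4}$, which contradicts (\ref{need}).

(ii) We delete the edges whose doors are not open; (\ref{H}) remains true. If $v_0$ is a variable, (\ref{resp}) gives $(z+\Delta y)/y=U_\circ+O(\rho^2)>0$. A clause keeps at least one door. For a clause $-$, (\ref{wide}) shows that (\ref{core}) is at least $c\rho^2-C\rho^{17/8}>0$.

For a clause $+$, the adjacent variables are true and have no wide doors left. The sum in (\ref{narrow}) is then empty. Proposition \ref{ohm} applies with $b-a=\rho^3/2$ and gives $J_p\ge c\rho^3\tau^2$. Since $\tau^{17/8}=\rho^4\tau^2$, (\ref{core}) is again positive.\quad$\Box$

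\section{Shape optimization problems and their complexity}

From now on $\rho$ and $\ell$ are fixed, and constants may depend on them. We first replace $y_*$ by a positive spline.

For rational $t\in\,]0,1[$ and $0\le u\le M_0$, let $u_t$ be the convolution of $u$ with a standard nonnegative mollifier of radius $t$. With $b_3$ the centred cubic B-spline, put
$$
\Pi_tu(x)=\sum_{i\in\mathbb{Z}^2}\nu^{-3}\lfloor\nu^3u_t(i/\nu)\rfloor\,b_3(\nu x_1-i_1)\,b_3(\nu x_2-i_2).
$$
The derivatives of $u_t$ are bounded in terms of $t$. We can therefore choose an integer $\nu=\nu(t)\ge3/t$ such that, for all these $u$,
\begin{equation}\label{spl}
|\Pi_tu-u_t|+|\Delta(\Pi_tu-u_t)|\le t^2 .
\end{equation}
We have $0\le\Pi_tu\le M_0$, and $\Pi_tu(x)$ depends only on the values of $u$ in $B(x,2t)$.

For a layout with vertices in $D_{R/4}$, where $R$ is an even integer, we set $Q=[-R/2,R/2]^2$ and
\begin{equation}\label{data}
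y_d=t+\Pi_ty_*,\qquad E=Q\setminus\bigcup_p\big\{|x-p|_\infty<2s_p/3\big\}.
\end{equation}
Each removed square is contained in $B(p,s_p)$.

\begin{proposition}\label{equiv}
There are positive constants $t,\gamma,M,R_0$ such that, for $R\ge R_0$ and every layout in $D_{R/4}$, the problem on $D_R$ with data (\ref{data}) has the following properties.

(i) If a state of (\ref{plate}) or (\ref{pen}) has $j\le\gamma$, then every assignment compatible with it satisfies the layout.

(ii) If the layout is satisfiable, there is $V\in C(\overline D_R)$ with $t\le V\le M$ and $j(V)=0$. For its state, the functions $y,z,Vy,Vz$ have $W^{1,\infty}$ norms at most $M$.
\end{proposition}

\textbf{Proof.} (i) Take $R_0\ge32$, so that $B(v,8)\subset Q$ for every vertex. We claim that, for some $\gamma_0>0$, a clause $v$ is satisfied by every compatible assignment whenever
\begin{equation}\label{local}
\|y-y_*\|_{L^2(E\cap B(v,8))}\le2\gamma_0 .
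\end{equation}
Otherwise there is a sequence of counterexamples in which this norm tends to zero. Translate $v$ to the origin. On a subsequence, the layout and the assignment are the same in $B(0,10)$. By (b), a further subsequence converges to a pair satisfying (\ref{H}). The inequality $\Delta y\ge-z$ and the compatibility at the adjacent variables pass to the limit. This contradicts Proposition \ref{logic}(i).

For small $t$ we have $\|y_d-y_*\|_{L^2(B(v,8))}\le\gamma_0$ for all layouts. Then (i) holds with $\gamma=\gamma_0^2/2$.

(ii) Let $\psi$ be smooth and nondecreasing, with $\psi(u)=u$ on $[0,1/2]$ and $\psi=1$ on $[2,\infty[$. Put
$$
e(x)=\psi\Big(\frac RL\log\frac R{|x|}\Big).
$$
For $R\ge8L$, this function equals $1$ on $Q$, is harmonic near $\partial D_R$, and satisfies $|\Delta e|\le CL^{-2}e$. We fix $L$ so that $CL^{-2}\le\frac12(M_0+1)^{-1/2}$, and require $R_0\ge8L$.

Let $\sigma$ satisfy the layout. The function
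$$
y=te+\Pi_ty^\sigma
$$
is a profile on $D_R$. It equals $y_d$ on $E$ if $t<\tau/12$. By (\ref{unif}) and (\ref{spl}), it satisfies the conditions in (a). Let $z$ and $V=\chi+A$ be given by Proposition \ref{inv}. We show that $V\ge t$ for all small $t$, uniformly in $R$, the layout and $\sigma$.

Outside the discs $B(v,2/3)$, subharmonicity and (\ref{spl}) give $A\ge-\max(t,CL^{-2})$. There the claim follows from (\ref{bounds}).

Suppose that it fails in some $\overline B(v,2/3)$ along a sequence $t\to0$. As in (i), we translate, fix the layout and the assignment near $v$, and pass to a limit $K$-pair, now with $y=y^\sigma$. On $B(v,3/4)$, the functions $y$ and $\Delta y$ converge uniformly, and $\Delta z$ is bounded by (\ref{log}). So $z$ converges uniformly on $\overline B(v,2/3)$. The limit has $z+\Delta y\le0$ at some point of this disc, contrary to Proposition \ref{logic}(ii).

We now fix $t$. Then $y$ and $A$ are bounded in $W^{1,\infty}$ independently of $R$ and of the layout. By (\ref{log}) and (\ref{bounds}), $z$ and $\Delta z$ are uniformly bounded, hence so is $\nabla z$. Since $y\ge c\min(1,R-|x|)$, the quotient $\chi$ is uniformly bounded too. The remaining bounds follow from $Vy=z+Ay$, $Vz=Az+z^2/y$ and $\nabla(z^2/y)=2\chi\nabla z-\chi^2\nabla y$.\quad$\Box$

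\medskip

The next step uses standard devices for planar formulas, see \cite{L}, \cite{DDD}. A \emph{block system} is an array of unit squares with one Boolean unknown on each side, shared by adjacent squares. In each square, some relation between its four unknowns is prescribed.

\begin{proposition}\label{block}
There are an even integer $P$ and, for each relation, a piece of layout in a square of side $P$, with the following property. If each square of a block system is replaced by its piece, the unknowns become variables of the resulting layout. The restrictions of its satisfying assignments to these variables are exactly the solutions of the block system.
\end{proposition}

\textbf{Proof.} Express the relation by clauses with at most three literals, using auxiliary variables. Draw the incidence graph in a square, with the four unknowns on the sides. Remove the crossings by the crossover of \cite{L}, a planar formula that copies two values across each other. Replace every variable by a cycle of implications, with one copy per occurrence. For a side unknown, add one more copy, which stays on the side. When the squares are joined, all degrees are at most four.

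There are finitely many relations. Their graphs can therefore be redrawn along one sufficiently fine lattice, with a common pattern near the side variables. We put variables on the white points and clauses on the black points of a checkerboard colouring.

An edge now becomes a lattice path $v_0,C_1,v_1,\dots,C_k,v_k,C$ from a variable $v_0$ to a clause $C$. By a detour of length two, we make $k$ even for a positive literal and odd for a negated one. Label $C,C_k,C_{k-1},\dots$ alternately by $+,-,+,\dots$, and the $v_i$ by $\circ$. If $v_k$ is true, the $C_i$ force alternating values, so the original literal is true. Conversely, alternating values satisfy all the $C_i$ and give $v_k$ the value of the literal.\quad$\Box$

\medskip

We return to the unit disc. \emph{Grid data of size $n$} consist of a union $E\subset D$ of closed squares of the grid of mesh $1/n$, and a $C^2$ function $y_d$ which is bicubic, with rational coefficients, on each square. The following is our main result.

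\begin{proposition}\label{main}
There is a polynomial time algorithm that associates, to any 3-SAT formula with $m$ clauses, grid data of size $n$, with $m\le n\le Cm$ and $|y_d|+|\nabla y_d|\le1$, such that:

(i) If the formula is satisfiable, then $j(V)=0$ for some $V\in C(\overline D)$ with $0<V<n^2/2$, and the infimum of $j(\Omega)$ over perforated discs is zero.

(ii) Otherwise, $j(\Omega)\ge n^{-10}$ for every open $\Omega\subset D$, and $j(V)\ge n^{-10}$ for every bounded $V\ge0$.
\end{proposition}

\textbf{Proof.} Form a block system with one row per variable and one column per clause. In each square, the left and right unknowns are equal and give the value of the variable. The top unknown is true exactly when the bottom one is true or this value satisfies the clause. The lowest unknown of each column must be false and the highest must be true. Proposition \ref{block} turns this into a layout in $D_{R/4}$, with $\max(m,R_0)\le R\le Cm$. It is satisfiable exactly when the formula is.

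Take the data (\ref{data}). Let $\nu_1$ be a fixed multiple of $\nu$ such that $E$ is a union of squares of mesh $1/\nu_1$, $\nu_1^2>2M$ and $\nu_1^{-10}\le\gamma$. On each square of side $2$ centred at a lattice point, $y_d$ depends only on the labels at the nine nearest lattice points. The data are thus assembled from finitely many fixed rational tables, in polynomial time.

The scaling
$$
(y,z,V)\mapsto\big(R^{-4}y(R\,\cdot),\ R^{-2}z(R\,\cdot),\ R^2V(R\,\cdot)\big)
$$
maps states on $D_R$ to states on $D$. If $E$ and $y_d$ are scaled in the same way, the cost is multiplied by $R^{-10}$, and we get grid data of size $n=\nu_1R$. The bound on $y_d$ holds after increasing $R_0$. The conclusions follow from Proposition \ref{equiv} and (\ref{hom}).\quad$\Box$

\begin{corollary}
For grid data, it is NP-hard to decide whether $\inf j=0$, and hence to approximate $\inf j$ within any factor. This holds for every class of open sets containing the perforated discs. It also holds for the penalized problem with $\epsilon\le n^{-2}$, posed on $\mathcal{V}_\epsilon$ or on $g\in C(\overline D)$, with or without the constraint $g\ge0$ in $E$.
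\end{corollary}

Under the exponential time hypothesis, 3-SAT cannot be solved in time $2^{o(m)}$, see \cite{IPZ}. Under that hypothesis, these problems cannot be solved in time $2^{o(n)}$.

In \cite{TM}, the constraint $E\subset\Omega$ is also considered. Our potentials are positive on $E$, so this case needs a modification of the data.

\begin{corollary}
For grid data, it is NP-hard to approximate $\inf\{j(\Omega);\ E\subset\Omega\}$ within any constant factor, in every class of open sets containing the perforated discs.
\end{corollary}

\textbf{Proof.} Start from Proposition \ref{main}, with $n$ large, and put $k=2n^7$. Let $O$ be the union of the strips $i/k<x_1<(i+1)/k$ with $i$ odd. Let $E'$ be the union of the squares of mesh $1/k$ in $E\setminus O$, and let $j'$ be the cost on $E'$. The functions $y-y_d$ are uniformly bounded in $H^1(D)$. Comparing adjacent strips gives $j\le3j'+Ck^{-2}$. So $j'\ge n^{-10}/4$ for every design, if the formula is not satisfiable.

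If it is satisfiable, take $V$ from Proposition \ref{main}(i). Let $V'=2V$ on $O$ and $V'=0$ elsewhere. Then $V'-V=V\partial_1S$, where $S=S(x_1)$ and $|S|\le1/k$. The two states satisfy
$$
(-\Delta+V')(z'-z)=-Vz\,\partial_1S,\qquad(-\Delta+V')(y'-y)=z'-z-Vy\,\partial_1S .
$$
After scaling, $Vz$ and $Vy$ have $W^{1,\infty}$ norms at most $Cn$. The terms with $\partial_1S$ therefore have $H^{-1}$ norms at most $Cn/k$, and $j'(V')\le Cn^{-12}$. By (\ref{hom}), this value is approached by perforated discs with holes in $O$, which contain $E'$.\quad$\Box$

\begin{remark}\rm
If $E=D$ and $y_d$ is a profile, Proposition \ref{inv} shows that $y_d$ is attained by a nonnegative bounded potential exactly when $\chi+A\ge0$. This requires the solution of one monotone equation. Our hardness proof uses the unobserved squares in an essential way and gives no result for $E=D$.
\end{remark}

\section{Examples}

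The results of this section use no hypothesis from complexity theory.

\medskip

\textbf{Example 1.} We show that the penalized problem can have many local solutions that are not global, in contrast with Remark 2.1.

\begin{proposition}
For every $m$ there are grid data of size $n$, bounded by a polynomial in $m$, with the following property. For all $\epsilon\le n^{-2}$, the cost has minimum zero on $\mathcal{V}_\epsilon$, and has at least $2^m-1$ weak* local minimizers with positive cost.
\end{proposition}

\textbf{Proof.} We work on $D_R$, with $R\le Cm$ and $\epsilon\le1/M$, and rescale at the end. Take a layout of $m$ disjoint cycles of length four, each with two variables, one clause $+$ and one clause $-$. It is satisfied exactly when the two variables of each cycle have different values. There are $2^m$ such assignments $\sigma$.

If $j(V)\le\gamma$, the compatible assignment $\sigma(V)$ is unique. Otherwise, changing a single variable would contradict Proposition \ref{equiv}(i). The cost and the fluxes are weakly* continuous on $\mathcal{V}_\epsilon$. So the sets
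$$
\mathcal{S}_\sigma=\{V\in\mathcal{V}_\epsilon;\ j(V)\le\gamma,\ \sigma(V)=\sigma\}
$$
are compact and disjoint.

Delete the edges whose doors are not opened by $\sigma$. The new layout has the same target and an observation set $E^\sigma\supset E$, and $\sigma$ is its only satisfying assignment. If the cost of $V$ on $E^\sigma$ is at most $\gamma$, Proposition \ref{equiv}(i) shows that every variable false for $\sigma$ has flux at least $\ell$ at its wide door. Hence $V\in\mathcal{S}_\sigma$. In particular, Proposition \ref{equiv}(ii) gives $V^\sigma\in\mathcal{S}_\sigma$ with $y=y_d$ on $E^\sigma$.

Fix one assignment $\sigma_0$ and a multiple $k$ of $\nu_1$. Let $E'$ consist of $E$ and the squares of mesh $k^{-2}$ in $E^{\sigma_0}$ on which $x_1\in k^{-1}\mathbb{Z}+[0,k^{-2}]$. Let $j'$ be the cost on $E'$; then $j'(V^{\sigma_0})=0$. All states satisfy $\|y\|_{L^\infty}+\|\nabla y\|_{L^2}\le CR^4$. Thus $j'(V^\sigma)\le CR^{10}/k$ for every $\sigma$. If $j'(V)=0$, the Poincar\'e inequality in $x_1$ bounds the cost on $E^{\sigma_0}$ by $CR^8/k^2$. We choose $k$ of order $R^{10}$ so that both bounds are less than $\gamma$. Then all zeros of $j'$ lie in $\mathcal{S}_{\sigma_0}$.

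A minimizer of $j'$ on $\mathcal{S}_\sigma$ has $j\le j'<\gamma$. It is therefore interior to $\mathcal{S}_\sigma$ in $\mathcal{V}_\epsilon$, and is a local minimizer of $j'$. Its cost is positive if $\sigma\ne\sigma_0$. Scaling gives grid data of size $n=Rk^2$.\quad$\Box$

\medskip

\textbf{Example 2.} Consider the infinite plate. Let $E$ and $y_d$ be given as above on a rational grid in $\mathbb{R}^2$, and be periodic with respect to a given rational square lattice. We call the target \emph{attainable} if $y=y_d$ on $E$ for some potential with $0<\inf V\le\sup V<\infty$.

\begin{proposition}
No algorithm decides whether a periodic target is attainable. Moreover, there is an attainable periodic target that is not attained by any such potential having two independent periods in $\mathbb{Q}^2$.
\end{proposition}

\textbf{Proof.} For a periodic layout, define the data by (\ref{data}) with $Q=\mathbb{R}^2$. If the target is attained, then (\ref{local}) holds at every clause, so every compatible assignment satisfies the layout.

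Conversely, let the layout be satisfiable. Keep its clauses in $D_N$, with their edges, and its variables in $D_{N+2}$. Apply Proposition \ref{equiv}(ii) to this finite layout and let $N\to\infty$. On a subsequence, the potentials converge weakly* to some $V$ with $t\le V\le M$, and the states converge locally uniformly. The limit is the state of $V$ and attains the target.

Berger \cite{B} proved that it is undecidable whether a finite set of square tiles with coloured sides tiles the plane by translates, with matching colours. He also gave a set that tiles the plane, but never with two independent periods. Given a tile set, write the colours in binary. Draw in a large square a Boolean circuit checking that the colours on its four sides form a tile. Gates, wires, branchings and crossings are relations between four unknowns. Repeating this square thus gives a periodic block system whose solutions encode the tilings. Proposition \ref{block} and the equivalence above prove the first assertion.

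For the second, use Berger's aperiodic set. Suppose that an attaining potential has two independent rational periods. Suitable multiples are periods of the array of circuits and, by uniqueness, of the state. Declare a variable false exactly when one of its wide doors has flux at least $\ell$. This is a compatible assignment with the same two periods. It encodes a doubly periodic tiling, a contradiction.\quad$\Box$

\begin{thebibliography}{99}

\bibitem{AVB} G. Angeris, J. Vu\v{c}kovi\'c, S. Boyd, Convex restrictions in physical design. Sci. Rep. 11 (2021) 12976.

\bibitem{BU} G. Bal, G. Uhlmann, Inverse diffusion theory of photoacoustics. Inverse Problems 26 (2010) 085010.

\bibitem{B} R. Berger, The undecidability of the domino problem. Mem. Amer. Math. Soc. 66 (1966).

\bibitem{BCM} G. Buttazzo, J. Casado-D\'iaz, F. Maestre, Optimization problems for elliptic PDEs. arXiv:2601.01591.

\bibitem{BDM} G. Buttazzo, G. Dal Maso, Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions. Appl. Math. Optim. 23 (1991) 17--49.

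\bibitem{CDM} M. Chipot, G. Dal Maso, Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem. Adv. Math. Sci. Appl. 1 (1992) 47--81.

\bibitem{CM} D. Cioranescu, F. Murat, A strange term coming from nowhere. In: Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, Boston, 1997, pp. 45--93.

\bibitem{CPW} T. Cubitt, D. Perez-Garcia, M. Wolf, Undecidability of the spectral gap. Nature 528 (2015) 207--211.

\bibitem{DMM} G. Dal Maso, A. Malusa, Approximation of relaxed Dirichlet problems by boundary value problems in perforated domains. Proc. Roy. Soc. Edinburgh Sect. A 125 (1995) 99--114.

\bibitem{DDD} A. Darmann, J. D\"ocker, B. Dorn, On planar variants of the monotone satisfiability problem with bounded variable appearances. arXiv:1604.05588.

\bibitem{GKCM} S. Gertler, Z. Kuang, C. Christie, O.D. Miller, Many physical design problems are sparse QCQPs. arXiv:2303.17691.

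\bibitem{GT} D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order. Springer, Berlin, 2001.

\bibitem{HS} H. Hueber, M. Sieveking, Uniform bounds for quotients of Green functions on $C^{1,1}$-domains. Ann. Inst. Fourier 32 (1982) 105--117.

\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity? J. Comput. System Sci. 63 (2001) 512--530.

\bibitem{L} D. Lichtenstein, Planar formulae and their uses. SIAM J. Comput. 11 (1982) 329--343.

\bibitem{NS} S.A. Nazarov, G. Sweers, A hinged plate equation and iterated Dirichlet Laplace operator on domains with concave corners. J. Differential Equations 233 (2007) 151--180.

\bibitem{NPT} P. Neittaanm\"aki, A. Pennanen, D. Tiba, Fixed domain approaches in shape optimization problems with Dirichlet boundary conditions. Inverse Problems 25 (2009) 055003.

\bibitem{RK} J. Rohn, V. Kreinovich, Computing exact componentwise bounds on solutions of linear systems with interval data is NP-hard. SIAM J. Matrix Anal. Appl. 16 (1995) 415--420.

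\bibitem{TM} D. Tiba, C.M. Murea, Optimization of a plate with holes. arXiv:1804.07913.

\bibitem{YTB} D.F. Yates, A.B. Templeman, T.B. Boffey, The complexity of procedures for determining minimum weight trusses with discrete member sizes. Int. J. Solids Struct. 18 (1982) 487--495.

\end{thebibliography}
\end{document}
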